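# An Integral Test for Phase Transitions in Batch Bayesian Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of $m$ experiments can be designed by sampling independently from a law that minimises an entropy-regularised negative expected information gain (EIG). The existing long-time guarantees for the associated Wasserstein gradient flow require the temperature $\lambda$ to be large. In this paper, we determine how large it must be in the worst case. We consider the objective without repulsion, in a fixed model with bounded single-experiment EIG that satisfies the regularity assumptions of the existing theory. We characterise, by an integral test, exactly which sequences can bound the critical temperature for uniqueness of equilibria from below. In every such model, the critical temperature is $o(m^{3/2})$, and it is $o(m^{4/3})$ along a set of batch sizes of density one. Neither exponent can be reduced. In particular, we construct one model which, for every large $m$, has a suboptimal metastable design law at every temperature between $m$ and $m^{4/3}/\sqrt{\log m}$. Finally, we show that the constant in the known strong-confinement condition is optimal for every $m\ge2$, even when the unknown parameter is a single bit.

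## 1 Introduction

Bayesian optimal experimental design (BOED) selects experiments according to the information they are expected to provide about an unknown parameter (Lindley, 1956). When $m$ experiments must be chosen together, the resulting optimisation problem is high-dimensional and usually non-convex. Sharrock (2026) proposed to draw the batch i.i.d. from a design law $\mu$, and to learn this law by following the Wasserstein gradient flow (WGF) of

$$
\mathcal F_m^\lambda(\mu)=-\int \mathrm{EIG}_m\,\mathrm d\mu^{\otimes m}+\lambda\,\mathrm{KL}(\mu\|\rho).
\tag{1}
$$

Here $\rho$ is a $\kappa$-strongly log-concave reference law. He proved that this objective has a unique equilibrium under the strong-confinement condition

$$
\lambda\kappa>mL_m,\qquad L_m:=\sup\|\nabla^2\mathrm{EIG}_m\|_{\mathrm{op}},
\tag{2}
$$

and noted that the condition is conservative and becomes harder to satisfy as the batch grows.

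There are good reasons to expect that (2) can be weakened. Its proof treats the EIG as an arbitrary smooth symmetric function. The EIG, however, has diminishing returns, and several related design objectives are convex at every temperature. Moreover, if one experiment yields at most $B$ nats, then every equilibrium has a density close to one with respect to $\rho$ once $\lambda\gg Bm$. This suggests that a temperature linear in $m$ should always suffice.

We show that it does not, and we identify the worst case exactly. Let $\lambda_c(m)$ be the supremum of the temperatures at which (1) has several equilibria. We fix the model and the reference law, subject to Assumption 2.1 below, and let $m$ grow. For a non-decreasing sequence $\ell_m\ge m$, our main result reads

$$
\text{some model has }\lambda_c(m)\ge\ell_m\text{ for all large }m
\quad\Longleftrightarrow\quad
\sum_m\frac{\ell_m^3}{m^5}<\infty .
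\tag{3}
$$

**Contributions.** All of our results concern the objective (1), without repulsion, under Assumption 2.1.

- We give a uniqueness criterion which involves only $B$ and the information gained by random designs from $\rho$. It also gives exponential convergence of regular solutions of the WGF (Theorem 3.1).
- We construct fixed models with metastable design laws at superlinear temperatures. Their excess free energy, and the barrier that confines them, diverge with $m$ (Theorem 3.3).
- We show that the two results match, through an integral test valid for arbitrary sequences $\ell_m\geq m$. The worst-case exponent is $4/3$ for typical batch sizes and $3/2$ for exceptional ones (Theorem 3.4 and Corollary 3.5).
- We show that (2) cannot be replaced by $\lambda\kappa>(1-\varepsilon)mL_m$, for any $m\ge2$ and $\varepsilon\in(0,1)$ (Proposition 3.6).

### 1.1 Related Work

**Gradient flows in optimal design.** The closest work is Sharrock (2026), which gives the sufficient condition (2) but no lower bound. Crovini et al. (2022) prove that the i.i.d. relaxation of multipoint expected improvement is concave. Mäkinen et al. (2026) prove concavity for a relaxation of Bayesian A-optimal design. The entropy-regularised versions of these two objectives therefore have no phase transition.

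**Non-concavity of mutual information.** Jakobsen (2013) showed that matrices of mutual informations need not be positive semidefinite. Kireeva and Mourrat (2023) showed that mutual information need not be jointly concave in the sampling rates of two channels, and we use one of their examples in Proposition 3.6. These works establish that concavity fails. Our question is how strongly it can fail as the sample size grows in one fixed model.

**Phase transitions in mean-field systems.** Non-uniqueness for McKean–Vlasov diffusions is classical (Dawson, 1983). For pair interactions, its connection with functional inequalities is developed by Delgadino et al. (2023, 2026). Wang (2026) obtains uniqueness thresholds for logit fixed points with affine interactions. In our problem, the order of the interaction is itself the large parameter. Our passage from uniqueness to convergence uses the Gibbs-response technique of Nitanda et al. (2022) and Chizat (2022), with a contraction estimate in place of convexity.

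**Information-theoretic tools.** Telescoping information over the sample size, to obtain a conclusion for most sample sizes, is the idea behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our construction uses ramp secret sharing (Blakley and Meadows, 1985). It also rescales entropies by means of a rare event, as in Zhang and Yeung (1997). We are not aware of an earlier version of (3), or of the exponent $4/3$ in this problem.

### 1.2 Paper Organisation

Section 2 fixes the setting. Section 3 states the results, Section 4 describes the examples, and Section 5 concludes. The detailed proofs are in Appendix A.

## 2 Background and Problem Setup

**Model and Notation.** Let $\Xi=\mathbb R^d$. A model consists of a prior for $\theta$, a likelihood for each design $\xi\in\Xi$, and a reference law $\rho$. None of these depends on $m$. Observations are conditionally independent given $\theta$. For a batch $S=\xi_{1:m}$, write

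$$G(S)=G_m(S)=I(\theta;y_S),\qquad \mathcal J_m(\mu)=\int G_m\,\mathrm d\mu^{\otimes m},\qquad \mathcal J_0=0.$$

We abbreviate $\mathcal F=\mathcal F_m^\lambda$ and $\mu(f)=\int f\,\mathrm d\mu$.

**Assumption 2.1 (Admissible models).**

1. $\rho\propto e^{-V}$, where $V\in C^2$ and $\kappa I\preceq\nabla^2V\preceq K_VI$ for some $0<\kappa\le K_V$.
2. For each $m$, $G_m\in C^2$ and $L_m<\infty$.
3. $B:=\sup_\xi G_1(\xi)\in(0,\infty)$.

These conditions imply Assumptions A.7 and A.8 of Sharrock (2026) for every $m$.

**Marginal Gains.** By the chain rule and conditional independence,

$$
D(\xi\mid S):=G(\xi,S)-G(S)=I(\theta;y_\xi\mid y_S)=G_1(\xi)-I(y_\xi;y_S).
$$

Thus $D(\xi\mid S)$ lies in $[0,B]$ and does not increase when designs are added to $S$. Define

$$
\phi_n(\xi;\mu)=\mathbb E_{S\sim\mu^{\otimes n}}D(\xi\mid S),\qquad
\gamma_n=\rho\big(\phi_n(\cdot\,;\rho)\big)=\mathcal J_{n+1}(\rho)-\mathcal J_n(\rho).
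$$

The sequence $(\gamma_n)$ is non-increasing and takes values in $[0,B]$.

### 2.1 Equilibria and the Gradient Flow

The first variation of $\mathcal J_m$ is $m\phi_{m-1}(\cdot\,;\mu)$, up to a constant. The Gibbs response to $\mu$ is

$$
\widehat\mu(\mathrm d\xi)\propto\exp\Big(\frac m\lambda\phi_{m-1}(\xi;\mu)\Big)\rho(\mathrm d\xi).
$$

We call $\mu$ an *equilibrium* if $\mu=\widehat\mu$. The *critical temperature* $\lambda_c(m)$ is the supremum of those $\lambda$ for which there is more than one equilibrium, with $\sup\varnothing=0$.

The WGF is the equation $\partial_t\mu_t=\lambda\nabla\cdot(\mu_t\nabla\log(\mathrm d\mu_t/\mathrm d\widehat\mu_t))$, so every equilibrium is stationary. We use the following facts from Sharrock (2026, Theorems A.19 and A.21, Proposition A.31). The functional $\mathcal F$ has a minimiser, and every minimiser is an equilibrium. Moreover, solutions with smooth positive densities and sufficient decay, which we call *regular*, satisfy

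$$
\frac{\mathrm d}{\mathrm dt}\mathcal F(\mu_t)=-\mathcal D(\mu_t),\qquad
\mathcal D(\mu):=\lambda^2\int\Big\|\nabla\log\frac{\mathrm d\mu}{\mathrm d\widehat\mu}\Big\|^2\mathrm d\mu .
\tag{4}
$$

## 3 Main Results

For a positive sequence $\ell=(\ell_m)_{m\ge2}$, define

$$
r_\ell(t)=\inf_{m\ge2}\Big\{\frac{m^2}{\ell_m}+|t-m|\Big\},\qquad
\mathcal I(\ell)=\int_2^\infty\frac{t}{r_\ell(t)^3}\,\mathrm dt .
\tag{5}
$$

The function $r_\ell$ is the largest 1-Lipschitz minorant of $m\mapsto m^2/\ell_m$. The functional $\mathcal I$ is increasing, and $\mathcal I(C\ell)\le C^3\mathcal I(\ell)$ for $C\ge1$.

### 3.1 Uniqueness without a Curvature Condition

**Theorem 3.1 (Uniqueness and convergence).** *Consider an admissible model. Let $m\ge2$ and $s=Bm^2/\lambda$, and suppose that*

$$
\lambda\ge100Bm,\qquad
\gamma_{\lceil m-100s\rceil}-\gamma_{\lfloor m+100s\rfloor}\le\frac{\lambda^2}{500Bm^3}.
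\tag{6}
$$

*Then there is exactly one equilibrium. Every $\mu$ with finite free energy and a smooth positive density satisfies*

$$
\mathcal D(\mu)\ge c\,\big(\mathcal F(\mu)-\min\mathcal F\big),\qquad
c=\frac{\kappa\lambda}{19\,(1+Bm^{3/2}/\lambda)^3}.
\tag{7}
$$

*Consequently, $\mathcal F(\mu_t)-\min\mathcal F\le e^{-ct}(\mathcal F(\mu_0)-\min\mathcal F)$ along regular solutions of the WGF.*

Let $\bar\lambda(m)$ be the supremum of the temperatures at which (6) fails. It is finite because $\gamma_0\le B$, and $\lambda_c(m)\le\bar\lambda(m)$. Since the total decrease of $(\gamma_n)$ is at most $B$, the criterion cannot fail at high temperature for too many batch sizes.

**Proposition 3.2 (Universal upper bound).** *There is an absolute constant $C$ such that $\mathcal I(\bar\lambda/B)\le C$ in every admissible model.*

### 3.2 Metastable Design Laws

**Theorem 3.3 (Metastability in a fixed model).** *Suppose that $\ell_m\ge m$ and $\mathcal I(\ell)<\infty$. Then there is an admissible model, with $\Xi=\mathbb R$, $\rho=\mathcal N(0,1)$ and $B\le2$, which has the following property. For all large $m$ and every $\lambda\in[m,\ell_m]$, there exist an equilibrium $\mu^\circ$, a weak neighbourhood $\mathcal O$ of $\mu^\circ$, and $\Delta>0$ such that:*

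1. *$\mathcal F(\mu)\ge\mathcal F(\mu^\circ)\ge\min\mathcal F+\Delta$ for every $\mu\in\mathcal O$;*
2. *a weakly continuous curve which starts in $\mathcal O$, and along which $\mathcal F\le\mathcal F(\mu^\circ)+\Delta$, never leaves $\mathcal O$;*
3. *$m\Delta/\lambda\to\infty$ as $m\to\infty$, uniformly in $\lambda\in[m,\ell_m]$.*

Thus a regular solution of the WGF which starts in $\mathcal O$ below the barrier remains at least $\Delta$ above the optimum for all time.

### 3.3 The Integral Test

**Theorem 3.4 (Integral test).** *Let $\ell_m\ge m$. There is an admissible model with $\lambda_c(m)\ge\ell_m$ for all large $m$ if and only if $\mathcal I(\ell)<\infty$.*

*Proof.* If such a model exists, then $\ell\le C'\bar\lambda/B$ for some constant $C'$, and Proposition 3.2 applies. Conversely, at $\lambda=\ell_m$, Theorem 3.3 gives an equilibrium that differs from any global minimiser. ∎

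**Corollary 3.5 (The exponents $4/3$ and $3/2$).**

1. *In every admissible model, $\bar\lambda(m)=o(m^{3/2})$ and $\sum_m\bar\lambda(m)^3/m^5<\infty$. Moreover, $\bar\lambda(m)=o(m^{4/3})$ along a set of natural density one. The same statements hold for $\lambda_c$.*
2. *The equivalence (3) holds among admissible models for every eventually non-decreasing sequence $\ell_m\ge m$. In particular, Theorem 3.3 applies to $\ell_m=\max\{m,m^{4/3}/\sqrt{\log m}\}$.*
3. *For every positive sequence $\varepsilon_m\to0$, some admissible model has $\lambda_c(m)\ge\varepsilon_mm^{3/2}$ infinitely often.*

The following heuristic explains the exponents. At temperature $\lambda=\Lambda m$, an equilibrium can alter the mass of a region by a fraction of order $1/\Lambda$. If the region receives $n$ experiments, this alteration exceeds the sampling fluctuations when $n/\Lambda\gtrsim\sqrt n$, that is, when $n\gtrsim\Lambda^2$. The constraint $n\le m$ gives $\Lambda\lesssim m^{1/2}$. However, such a region has mass at least of order $\Lambda^2/m$, and is effective only for batch sizes in a window of relative width $1/\Lambda$. Covering $[m,2m]$ requires about $\Lambda$ regions, which gives $\Lambda\lesssim m^{1/3}$.

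### 3.4 The Strong-Confinement Constant

Condition (2) gives $\lambda_c(m)\le mL_m/\kappa$. No smaller multiple of this bound is valid.

**Proposition 3.6 (Optimality of the constant).** *For every $m\ge2$ and $\varepsilon\in(0,1)$, there is an admissible model with a binary parameter, $\rho=\mathcal N(0,1)$, $\kappa=1$ and $L_m>0$, in which $\mathcal F_m^\lambda$ has at least two global minimisers whenever $0<\lambda\le(1-\varepsilon)mL_m$.*

**Remark 3.7 (Slowly growing information).** If $\lambda\ge200Bm$, then $\lceil m-100s\rceil\ge m/2$. Since $\gamma_n\le\mathcal J_n(\rho)/n$, the difference in (6) is then at most $2\mathcal J_m(\rho)/m$. Hence

$$\bar\lambda(m)\le\max\big\{200Bm,\ 32m\sqrt{B\mathcal J_m(\rho)}\big\}.$$

When $\mathcal J_m(\rho)=O(\log m)$, a nearly linear temperature therefore suffices, whatever the size of $L_m/\kappa$. Condition (2) remains the better criterion when $L_m/\kappa$ is small.

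**Remark 3.8 (The mean-field family).** Sharrock (2026) also considers product laws $\mu_1\otimes\cdots\otimes\mu_m$, at temperature $\lambda/m$ per coordinate. Fix two coordinates $b,b'$ of a solution of the corresponding self-consistency equations. Then

$$\mu_b\propto\exp\Big(\frac m\lambda\int k(\cdot,\zeta)\,\mu_{b'}(\mathrm d\zeta)\Big)\rho,$$

where $k\in[0,B]$ is the marginal gain averaged over the other coordinates. The same equation holds with $b$ and $b'$ exchanged. Changing an exponent by at most $a$ changes a Gibbs law by at most $a/2$ in total variation, so

$$\mathrm{TV}(\mu_b,\mu_{b'})\le\frac{Bm}{2\lambda}\mathrm{TV}(\mu_b,\mu_{b'}).$$

All solutions are therefore i.i.d. when $\lambda>Bm/2$. Conversely, every i.i.d. equilibrium is a solution. Theorem 3.4 thus holds unchanged for this family.

## 4 Examples

### 4.1 A Block with Two Channels

For $x\in\mathbb R$, let $\bar x=\min\{1,\max\{0,x\}\}$, and define

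$$
g(x_1,x_2)=\min\{x_1,1\}+\min\{x_2,0\}+\tfrac45(1-\bar x_1)\bar x_2 .
$$

**Lemma 4.1 (The block).** *Let $n\ge1$ be an integer, let $w$ be a positive multiple of four, and let $\eta>0$. There exist a finitely valued parameter $\vartheta$ and two finite channels, labelled $+$ and $-$, such that the information $I(a_1,a_2)$ from $a_1$ uses of the first and $a_2$ uses of the second satisfies*

$$
\sup_{a_1,a_2\ge0}\Big|I(a_1,a_2)-2n-w\,g\Big(\frac{a_1-n}w,\frac{a_2-n}w\Big)\Big|\le\eta .
$$

Each channel gives about one nat per use for its first $n$ uses. After this, one channel reveals rows of a hidden $w\times w$ matrix, and the other reveals its columns. Distinct rows are independent, as are distinct columns, but every row overlaps every column. It is therefore better to commit to one channel. Channel $+$ also reveals some additional entries, so committing to channel $-$ is only locally optimal.

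### 4.2 One Model for All Batch Sizes

Suppose that $\ell_m\ge m$ and $\mathcal I(\ell)<\infty$, and write $r=r_\ell$. Then $0<r(t)\le t$ for $t\ge2$. Choose a non-decreasing function $\omega\ge2$, tending to infinity, such that $\int_2^\infty\omega(t)^4t\,r(t)^{-3}\mathrm dt<\infty$. Starting from a large $t_1$, set $r_k=r(t_k)$, $\omega_k=\omega(t_k)$, and

$$
t_{k+1}=t_k+\frac{r_k}{\omega_k},\quad
\Lambda_k=\frac{t_k}{r_k},\quad
w_k=4\lceil\omega_k^2\Lambda_k\rceil,\quad
n_k=\lceil\omega_k^3\Lambda_k^2\rceil,\quad
\alpha_k=\frac{n_k}{t_k}.
\tag{8}
$$

Since $r/\omega$ is bounded below on compact sets, $t_k\to\infty$. Since $r\le2r_k$ on $[t_k,t_{k+1}]$,

$$
\alpha_k\le\frac{2\omega_k^3t_k}{r_k^2}\le16\int_{t_k}^{t_{k+1}}\frac{\omega(t)^4t}{r(t)^3}\,\mathrm dt .
$$

We may therefore fix $t_1$ so that $\sum_k\alpha_k<1/10$.

**The design space.** Let $\rho=\mathcal N(0,1)$. Choose closed intervals $A_1^+,A_1^-,A_2^+,\dots$, in increasing order and each preceded by an open gap, with $\rho(A_k^\pm)=\alpha_k$. Give each of the three gaps adjacent to $A_k^+$ or $A_k^-$ a positive mass of at most $1/(3t_k)$. The prescribed masses sum to less than one, so the intervals and gaps can be positioned to tile a half-line $(\xi_0,\infty)$.

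Choose smooth functions $p_k^\pm\ge0$, equal to one on $A_k^\pm$ and zero outside this interval and its two adjacent gaps. We require that $p:=\sum_k(p_k^++p_k^-)\le1$ everywhere, with equality on $[\min A_1^+,\infty)$.

**The observation model.** Let $\theta=(\vartheta_k)_{k\ge1}$ consist of independent blocks from Lemma 4.1, with parameters $n_k$, $w_k$ and

$$\eta_k=2^{-k}\big(1+\|p_k^+\|_{C^2}+\|p_k^-\|_{C^2}\big)^{-2}.$$

An experiment at $\xi$ selects the label $(k,\pm)$ with probability $p_k^\pm(\xi)$. It reports this label and one output of the corresponding channel. With the remaining probability, it reports a blank. The parameter can be encoded as one real number, and the observation as an integer.

Labels are independent of $\theta$. Hence, if $N_k^\pm$ counts the labels in a batch and $I_k$ is the information function of block $k$, then

$$
G_m(\xi_{1:m})=\sum_k\mathbb E\,I_k(N_k^+,N_k^-).
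\tag{9}
$$

### 4.3 A Model with a Binary Parameter

We start from a pair of channels due to Kireeva and Mourrat (2023). The parameter $\theta$ is a uniform bit, and the two channels return $\mathrm{Ber}(\theta/2)$ and $\mathrm{Ber}((1-\theta)/2)$, respectively. Direct calculation gives

$$I(2,0)=I(0,2)=2\log2-\tfrac58\log5,\qquad I(1,1)=\tfrac12\log2.$$

Thus $c_0:=I(2,0)-I(1,1)=\frac18\log(4096/3125)>0$.

Fix small $\beta,\delta>0$, and let $u(\xi)=\sin(\beta\xi)$. An experiment at $\xi$ uses the two channels with probabilities $\delta(1\pm u(\xi))/2$, and reports the channel together with its output. Otherwise, it reports a blank. This is the model used for Proposition 3.6.

## 5 Conclusions

For the i.i.d. objective without repulsion, the strong-confinement condition has the best possible constant. Diminishing returns give a different uniqueness criterion, whose worst-case growth in a fixed admissible model is optimal and is described exactly by $\mathcal I$.

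The superlinear examples are deliberately adversarial. They contain infinitely many independent blocks, their information comes from rare events, and their likelihoods are not uniformly smooth in the design. Remark 3.7 shows that unbounded total information is necessary. We do not know whether superlinear critical temperatures can occur when observations take values in a fixed finite set.

## A Theory: Auxiliary Results and Proofs

### A.1 The Uniqueness Criterion

We divide $G$ and $\lambda$ by $B$, and so assume that $0\le D\le1$. Set

$$
\epsilon=\frac m\lambda\le\frac1{100},\quad s=m\epsilon,\quad
n_-=\lceil m-100s\rceil,\quad n_+=\lfloor m+100s\rfloor,\quad \tau=\frac m{(100s)^2}.
$$

Then $0\le n_-\le n_+\le2m$. Let $R(\xi)=\phi_{n_-}(\xi;\rho)-\phi_{n_+}(\xi;\rho)\ge0$. Condition (6) states that $\rho(R)\le m/(500s^2)$.

Let $\mathcal U$ be the set of measurable functions $f:\Xi\to[0,\epsilon]$, and define

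$$
\rho_f=\frac{e^f\rho}{\rho(e^f)},\qquad
Tf=\epsilon\,\phi_{m-1}(\cdot\,;\rho_f),\qquad
\|h\|_*=\max\Big\{\sqrt m\,\|h\|_{L^2(\rho)},\ \frac{\sup|h|}{2\epsilon}\Big\}.
$$

The equilibria are precisely the laws $\rho_f$ with $f\in\mathcal U$ and $Tf=f$. We will show that $T$ is a contraction.

#### A.1.1 Comparison with Random Designs

**Lemma A.1 (Sandwich bound).** *Suppose that $s\ge1/2$, $|\log(\mathrm d\nu/\mathrm d\rho)|\le5\epsilon$ and $|n-m|\le50s$. Then, for every $\xi$,*

$$
\phi_{n_+}(\xi;\rho)-8\tau\le\phi_n(\xi;\nu)\le\phi_{n_-}(\xi;\rho)+8\tau .
$$

*Proof.* Since $\nu\ge(1-5\epsilon)\rho$, a sample of size $n$ from $\nu$ can be generated so as to contain a sample from $\rho$ of independent size $X\sim\mathrm{Bin}(n,1-5\epsilon)$. We have $\mathbb EX\ge m-60s$, $n_-\le m-98s$ and $\operatorname{Var}X\le m/2$. Chebyshev's inequality gives $\mathbb P(X<n_-)\le8\tau$. The upper bound follows from the monotonicity of $D$.

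Similarly, $\rho\ge(1-5\epsilon)\nu$. A sample of size $n_+$ from $\rho$ therefore contains a sample from $\nu$ whose size has mean at least $m+88s$ and variance at most $m/2$. This size is less than $n$ with probability at most $8\tau$. ∎

#### A.1.2 The Derivative of the Gibbs Response

The next lemma converts this bound on the range of $\phi$ into a bound on its derivative.

**Lemma A.2 (Derivative bound).** *Let $f\in\mathcal U$, $\|h\|_*\le1$, and $\dot\phi(\xi)=\partial_t\phi_{m-1}(\xi;\rho_{f+th})|_{t=0}$. Then $|\dot\phi|\le1$. If $s\ge1/2$, then also*

$$|\dot\phi(\xi)|\le60\,(R(\xi)+20\tau).$$

*Proof.* Write $\mu=\rho_f$ and $u=h-\mu(h)$. Both $\sup|u|$ and the oscillation of $u$ are at most $4\epsilon$, and $m\mu(u^2)\le e^\epsilon\le2$. Fix $\xi$, and abbreviate $D(S)=D(\xi\mid S)$ and $R=R(\xi)$.

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with law $\mu$. Set $S_n=\zeta_{1:n}$ and $\Sigma_n=\sum_{i\le n}u(\zeta_i)$. Differentiating the product density gives $\dot\phi=\mathbb E[D(S_{m-1})\Sigma_{m-1}]$. We may subtract $1/2$ from $D$, so Cauchy–Schwarz gives $|\dot\phi|\le\sqrt2/2$.

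Now suppose that $s\ge1/2$, and let $N\sim\mathrm{Poi}(m)$ be independent of the sample. Since the summands of $\Sigma_n$ are centred,

$$
\dot\phi=\underbrace{\mathbb E\big[(D(S_{m-1})-D(S_N))\,\Sigma_{N\vee(m-1)}\big]}_{E_1}
+\underbrace{\mathbb E\big[D(S_N)\Sigma_N\big]}_{E_2}.
$$

*The term $E_1$.* Condition on $N=n$, where $|n-m|\le50s$. Let $Z=|D(S_{m-1})-D(S_n)|$ and $\nu_\pm\propto e^{\pm u}\mu$. The difference defining $Z$ has a fixed sign. Its absolute value therefore has expectation

$$|\phi_{m-1}(\xi;\nu_\pm)-\phi_n(\xi;\nu_\pm)|\le R+16\tau$$

under i.i.d. sampling from $\nu_\pm$, by Lemma A.1. Also, $1\le\mu(e^{\pm u})\le1+\mu(u^2)\le1+2/m$. Using $|x|\le\cosh x$ and changing measure, we obtain

$$
\mathbb E\big[Z\,|\Sigma_{n\vee(m-1)}|\big]\le(1+2/m)^{2m}(R+16\tau)\le e^4(R+16\tau).
$$

For the other values of $n$, use $Z\le1$ and $\mathbb E|\Sigma_{n\vee(m-1)}|\le2+2|n-m|/m$. Since $\operatorname{Var}N=m$ and $50s\le m$, these values contribute at most $2m/(50s)^2+2/(50s)\le16\tau$. Hence

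$$|E_1|\le e^4(R+16\tau)+16\tau.\tag{10}$$

*The term $E_2$.* We use the Mecke formula (Last and Penrose, 2017). For a Poisson process $S$ with finite intensity $\Pi$, and bounded $F$ and $v$, it gives

$$\mathbb E\Big[F(S)\sum_{\zeta\in S}v(\zeta)\Big]=\int\mathbb E[F(S+\zeta)]\,v(\zeta)\,\Pi(\mathrm d\zeta).$$

Let $\mathbb E_t$ refer to a Poisson process with intensity $me^{t|u|}\mu$. Its density with respect to the process at $t=0$ is

$$\exp\Big(t\sum_{\zeta\in S}|u(\zeta)|-m\mu(e^{t|u|}-1)\Big).\tag{11}$$

Put $\psi(t)=\mathbb E_tD(S)$. Differentiating (11) and applying the Mecke formula gives

$$
a(t):=-\psi'(t)=m\int\mathbb E_t[D(S)-D(S+\zeta)]\,|u(\zeta)|e^{t|u(\zeta)|}\,\mu(\mathrm d\zeta).
$$

Since $\mu(u)=0$, the Mecke formula also gives

$$E_2=-m\int\mathbb E_0[D(S)-D(S+\zeta)]\,u(\zeta)\,\mu(\mathrm d\zeta).$$

The bracket is non-negative, and so $|E_2|\le a(0)$.

By (11), the function $a(t)\exp(m\mu(e^{t|u|}-1))$ is the Laplace transform of a non-negative measure. Cauchy–Schwarz therefore yields, for $0\le t\le1$,

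$$
a(0)^2\le a(t)a(-t)\exp\big(2m\mu(\cosh(tu)-1)\big)\le e^4a(t)a(-t).
$$

Thus $a(0)\le\frac{e^2}2(a(t)+a(-t))$. Integrating over $[0,1]$ gives $a(0)\le\frac{e^2}2(\psi(-1)-\psi(1))$.

Finally, $\psi(\pm1)=\mathbb E\,\phi_{N'}(\xi;\nu')$, where $\nu'\propto e^{\pm|u|}\mu$ and $N'$ is Poisson with mean within $8s$ of $m$. Chebyshev's inequality gives $\mathbb P(|N'-m|>50s)\le32\tau$. Lemma A.1 then shows that $\psi(-1)-\psi(1)\le R+80\tau$. Together with (10), this gives

$$|\dot\phi|\le(e^4+e^2/2)R+(16e^4+16+40e^2)\tau\le60(R+20\tau).\qquad∎$$

#### A.1.3 Proof of Theorem 3.1

*Uniqueness.* The derivative of $T$ in direction $h$ is $\epsilon\dot\phi$. If $\|h\|_*\le1$, then $\sup|\epsilon\dot\phi|/(2\epsilon)\le1/2$. When $s\ge1/2$, Lemma A.2 and (6) also give

$$
m\epsilon^2\rho(\dot\phi^2)\le\frac{s^2}m\rho(|\dot\phi|)\le\frac{60s^2}m\big(\rho(R)+20\tau\big)\le\frac{60}{500}+\frac{1200}{10^4}<\frac14 .
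$$

When $s<1/2$, the left-hand side is at most $s^2/m<1/4$ directly. Integrating along segments in the convex set $\mathcal U$ gives

$$\|Tf-Tf'\|_*\le\tfrac12\|f-f'\|_*.$$

The norm is equivalent to the supremum norm, so $T$ has a unique fixed point $f^\star$. The unique equilibrium $\mu^\star=\rho_{f^\star}$ must be the minimiser of $\mathcal F$.

*Convergence.* Let $\mathsf H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. Recall that $\mathrm{TV}^2\le\mathsf H^2\le\mathrm{KL}$, and that $\mathsf H^2$ is convex and subadditive over products. Hence

$$
\sup_\xi|\phi_{m-1}(\xi;\mu)-\phi_{m-1}(\xi;\nu)|\le\sqrt m\,\mathsf H(\mu,\nu).
\tag{12}
$$

Fix $\mu$ with finite free energy. Set $f=\epsilon\phi_{m-1}(\cdot\,;\mu)$, so that $\widehat\mu=\rho_f$. Write $\mathcal K=\mathrm{KL}(\mu\|\widehat\mu)$ and $M=1+\epsilon\sqrt m$. By (12), $\|f-Tf\|_*\le M\sqrt{m\mathcal K}$. The contraction gives $\|f-f^\star\|_*\le2\|f-Tf\|_*$, and so

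$$\|f-f^\star\|_{L^2(\rho)}\le2M\sqrt{\mathcal K}.$$

The second derivative of $f\mapsto\log\rho(e^f)$ is the variance under $\rho_f\le e^\epsilon\rho$. Taylor's theorem thus gives $\mathrm{KL}(\rho_f\|\rho_{f^\star})\le\|f-f^\star\|_{L^2(\rho)}^2$. By the triangle inequality, $\mathsf H(\mu,\mu^\star)\le3M\sqrt{\mathcal K}$.

Let $\nu_t=(1-t)\mu+t\mu^\star$. The definition of $\widehat\mu$ gives the identity

$$
\mathcal F(\mu)-\mathcal F(\mu^\star)=\lambda\mathcal K-\lambda\mathrm{KL}(\mu^\star\|\widehat\mu)
+m\int_0^1\!\!\int\big[\phi_{m-1}(\cdot\,;\nu_t)-\phi_{m-1}(\cdot\,;\mu)\big]\mathrm d(\mu^\star-\mu)\,\mathrm dt .
$$

By (12), the last term is at most $2m^{3/2}\mathsf H^2(\mu,\mu^\star)$. Since $m^{3/2}\le\lambda M$, we conclude that

$$\mathcal F(\mu)-\mathcal F(\mu^\star)\le19M^3\lambda\mathcal K.$$

This inequality is unchanged on returning to the original units, in which $M=1+Bm^{3/2}/\lambda$.

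The Bakry–Émery and Holley–Stroock theorems (Bakry et al., 2014) state that if $\rho$ is $\kappa$-strongly log-concave and $f$ has oscillation at most $\epsilon$, then

$$\int\Big\|\nabla\log\frac{\mathrm d\mu}{\mathrm d\rho_f}\Big\|^2\mathrm d\mu\ge2\kappa e^{-\epsilon}\,\mathrm{KL}(\mu\|\rho_f).$$

Thus $\mathcal D(\mu)\ge\kappa\lambda^2\mathcal K$, which proves (7). Exponential convergence follows from (4) and Grönwall's inequality. ∎

### A.2 Summing over Batch Sizes

We will use the elementary identity and bound

$$
\int_{\mathbb R}\frac{m+|v|}{(s+|v|)^3}\,\mathrm dv=\frac m{s^2}+\frac1s\le\frac{2m}{s^2},\qquad 0<s\le m.
\tag{13}
$$

*Proof of Proposition 3.2.* Normalise $B=1$. Then $r_{\bar\lambda}(t)$ is the infimum of $s+|t-m|$ over the pairs $(m,s)$ for which (6) fails at $\lambda=m^2/s$. Pairs with $s>m/100$ satisfy $s+|t-m|\ge t/100$, so together they contribute at most $10^6$ to $\mathcal I$.

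Let $\sigma=\sum_{n\ge1}(\gamma_{n-1}-\gamma_n)\delta_n$, a measure of total mass at most one. Every remaining pair satisfies

$$
\sigma(W)>\frac m{500s^2},\qquad W=[m-100s,m+100s].
$$

Take a finite family $(m_i,s_i)$ of these pairs. Examine their windows in order of increasing length, and select a window whenever it is disjoint from all those already selected. For each $i$, there is a selected $j$ with $s_j\le s_i$ and $|m_i-m_j|\le200s_i$. Hence $s_j+|t-m_j|\le201(s_i+|t-m_i|)$ for every $t$. By (13),

$$
\int_2^\infty\max_i\frac{t}{(s_i+|t-m_i|)^3}\,\mathrm dt
\le201^3\sum_{j\text{ selected}}\frac{2m_j}{s_j^2}
\le1000\cdot201^3\sum_{j\text{ selected}}\sigma(W_j)\le1000\cdot201^3 .
$$

A countable family of pairs suffices to compute the infimum for all $t$. Monotone convergence over its finite subfamilies completes the proof. ∎

*Proof of Corollary 3.5.* For the first part, set $s_m=m^2/\bar\lambda(m)$. On $[m,m+s_m]$ we have $r_{\bar\lambda}\le2s_m$, and so

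$$\frac{\bar\lambda(m)^2}{m^3}=\frac m{s_m^2}\le8\int_m^\infty\frac{t}{r_{\bar\lambda}(t)^3}\,\mathrm dt\longrightarrow0.$$

In particular, $s_m\ge1$ eventually. Integrating over $[m,m+1]$ instead shows that $m/s_m^3=\bar\lambda(m)^3/m^5$ is summable. By Kronecker's lemma, the non-negative sequence $\bar\lambda(m)^3/m^4$ has Cesàro limit zero. It therefore tends to zero along a set of density one.

For the second part, necessity follows from the first. For sufficiency, distinguish the indices with $|m-t|\ge t/2$ from the others in (5). For large $t$, monotonicity gives

$$
r_\ell(t)\ge\min\Big\{\frac t2,\frac{t^2}{4\ell_{\lceil2t\rceil}}\Big\},\qquad\text{so that}\qquad
\frac t{r_\ell(t)^3}\le\frac8{t^2}+\frac{64\,\ell_{\lceil2t\rceil}^3}{t^5}.
$$

The right-hand side is integrable when the series in (3) converges.

For the third part, choose an infinite set $E$ with $\sum_{m\in E}\varepsilon_m^2<\infty$. Let $\ell_m=\max\{m,\varepsilon_mm^{3/2}\}$ on $E$, and $\ell_m=m$ elsewhere. The indices with $\ell_m=m$ together contribute at most $\int_2^\infty t^{-2}\mathrm dt$ to $\mathcal I(\ell)$. By (13), every other index contributes at most $2\varepsilon_m^2$. Theorem 3.4 applies. ∎

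### A.3 The Metastable Model

#### A.3.1 Proof of Lemma 4.1

Let $b=5w/4$, and let $\mathsf p$ be a large prime. Take independent uniform matrices over $\mathbb F_{\mathsf p}$: $\mathsf X$ of size $w\times w$, $\mathsf X'$ of size $w\times(w/4)$, and $\mathsf K_\pm$ of size $n\times b$. Define

$$
\mathsf M_+=\begin{pmatrix}[\,\mathsf X\ \ \mathsf X'\,]\\ \mathsf K_+\end{pmatrix},\qquad
\mathsf M_-=\begin{pmatrix}[\,\mathsf X^\top\ \ 0\,]\\ \mathsf K_-\end{pmatrix}.
$$

Let $\vartheta=(\mathsf M_+,\mathsf M_-)$ with probability $\delta=1/(b\log\mathsf p)$, and let $\vartheta$ be blank otherwise. Channel $\pm$ draws a uniform query $\mathsf v\in\mathbb F_{\mathsf p}^{w+n}$. It returns $\mathsf v$ together with the answer $\mathsf v^\top\mathsf M_\pm$, or with a blank if $\vartheta$ is blank.

Given the queries, the answers are functions of $\vartheta$. When $\vartheta$ is not blank, they are linear forms in independent uniform entries. Writing $\mathrm{rk}$ for the rank of these forms and $h_2$ for binary entropy, we obtain

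$$
I(a_1,a_2)=h_2(\delta)\mathbf 1_{\{a_1+a_2\ge1\}}+\mathbb E[\mathrm{rk}]/b .
\tag{14}
$$

Generate an infinite sequence of queries for each channel. Consider the event that, for both channels, the first $n+w$ queries form a basis, and the last $n$ coordinates of the first $n$ queries form a basis of $\mathbb F_{\mathsf p}^n$. Its probability tends to one as $\mathsf p\to\infty$.

Work on this event, and set $x_i=(a_i-n)/w$ and $j_i=w\bar x_i$. The first $\min\{a_i,n\}$ answers of a channel are masked by $\mathsf K_\pm$. They are uniform and independent of $(\mathsf X,\mathsf X')$. Row reduction turns the subsequent answers into $j_i$ independent combinations of the top $w$ rows of $\mathsf M_\pm$.

The resulting forms in $\mathsf X$ span $U_1\otimes\mathbb F_{\mathsf p}^w+\mathbb F_{\mathsf p}^w\otimes U_2$, where $\dim U_i=j_i$. This space has dimension $wj_1+wj_2-j_1j_2$. The forms in $\mathsf X'$ add $j_1w/4$. Therefore

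$$
\frac{\mathrm{rk}}b=\min\{a_1,n\}+\min\{a_2,n\}+j_1+\frac45j_2\Big(1-\frac{j_1}w\Big)=2n+w\,g(x_1,x_2).
$$

Off the event, the rank is at most $2b(n+w)$. Since $h_2(\delta)\to0$, (14) converges to the claimed expression uniformly in $(a_1,a_2)$. ∎

#### A.3.2 Admissibility

**Lemma A.3 (Regularity).** *The model of Section 4.2 is admissible, with $B\le2$.*

*Proof.* Lemma 4.1 gives $|I_k(a_1,a_2)-a_1-a_2|\le\eta_k$ whenever $a_1,a_2\le n_k$. In particular, $0<B\le2$. By (9),

$$
G_m(\xi_{1:m})=\sum_{i=1}^mp(\xi_i)+\sum_k\mathbb E\big[I_k(N_k^+,N_k^-)-N_k^+-N_k^-\big].
$$

The function $p$ is smooth, and its derivative has compact support. The $k$th term of the series is a polynomial in the quantities $p_k^\pm(\xi_i)$, so it has finite $C^2$ norm. Once $n_k\ge m$, the choice of $\eta_k$ bounds this norm by $C_m2^{-k}$. Since $n_k\to\infty$, the series converges in $C_b^2$. ∎

#### A.3.3 The Free-Energy Landscape

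Let $\lambda\in[m,\ell_m]$ and $\Lambda=\lambda/m\ge1$. All limits below are as $m\to\infty$, uniformly in $\lambda$.

Set $t^*=me^{1/(2\Lambda)}$, and choose $k$ such that $t_k\le t^*<t_{k+1}$. Then $k\to\infty$, and

$$r(t^*)\le m^2/\ell_m+(t^*-m)\le2m/\Lambda.$$

The Lipschitz property gives $r_k\le r(t^*)+r_k/2$, so $r_k\le4m/\Lambda$. Hence $t^*-t_k=o(m/\Lambda)$. It follows that $\Lambda\log(t_k/m)\to1/2$ and, for large $m$, that $m\le t_k\le2m$ and $\Lambda_k\ge\Lambda/4$. Dropping the index $k$ from $n_k$, $w_k$, $\alpha_k$ and $A_k^\pm$, we deduce from (8) that

$$
\Lambda\log\frac n{m\alpha}\to\frac12,\qquad
\frac{\Lambda w}n\to0,\qquad
\frac n{w^2}\to0,\qquad
\frac w\Lambda\to\infty,\qquad \alpha\to0 .
\tag{15}
$$

Let $A^0=\mathbb R\setminus(A^+\cup A^-)$, and define

$$
z(\mu)=\Big(\frac{m\mu(A^+)-n}w,\ \frac{m\mu(A^-)-n}w\Big),\qquad
\Gamma(x)=g(x)-\frac{x_1+x_2}2 .
$$

For large $m$, the functional $\mathcal F$ attains a finite minimum on $z^{-1}(Q)$ for every non-empty closed set $Q\subseteq[-2,2]^2$. Indeed, the sublevel sets of $\mathrm{KL}(\cdot\|\rho)$ are weakly compact, $\mathcal J_m$ is bounded and weakly continuous, and $z$ is weakly continuous at absolutely continuous laws.

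We also use the following standard linearisation. Suppose that $\mathcal F(\mu)$ is finite and that $\mathcal F((1-t)\mu+t\nu)\ge\mathcal F(\mu)$ for all small $t>0$. Convexity of the entropy and the first variation of $\mathcal J_m$ then give

$$
\mathrm{KL}(\nu\|\widehat\mu)\ge\mathrm{KL}(\mu\|\widehat\mu).
\tag{16}
$$

**Lemma A.4 (Reduction to two coordinates).** *Let $x,x'\in[-2,2]^2$, and let $\mu$ minimise $\mathcal F$ subject to $z(\mu)=x$. There is a law $\mu'$ with $z(\mu')=x'$ such that*

$$
\mathcal F(\mu')-\mathcal F(\mu)=-w\big(\Gamma(x')-\Gamma(x)+o(1)\big),
$$

*uniformly in $x$, $x'$ and $\mu$.*

*Proof.* By (16), $\mu$ minimises $\mathrm{KL}(\cdot\|\widehat\mu)$ given the masses of $A^+$, $A^-$ and $A^0$. It is therefore proportional to $\widehat\mu$ on each of these sets. Rescale $\mu$ on the three sets to obtain probability laws $\mu_t$, $0\le t\le1$, with

$$z(\mu_t)=x(t):=x+tv,\qquad v=x'-x.$$

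Write $q_t=\mathrm d\mu_t/\mathrm d\rho$ and $\varphi_t=\phi_{m-1}(\cdot\,;\mu_t)$. Then

$$
m\dot\mu_t=w\big[v_1\,\rho(\cdot\mid A^+)+v_2\,\rho(\cdot\mid A^-)-(v_1+v_2)\,\mu(\cdot\mid A^0)\big].
\tag{17}
$$

Here we used the fact that $\varphi_0$ is constant on each of $A^\pm$.

*The densities.* On $A^+$, we have $q_t=(n+wx_1(t))/(m\alpha)$, and similarly on $A^-$. By (15),

$$\Lambda\log q_t=\tfrac12+o(1)\quad\text{on }A^+\cup A^-.\tag{18}$$

In particular, $\mu_t(A^0)=\rho(A^0)+O(\alpha/\Lambda)$. On $A^0$,

$$q_t=c_te^{\varphi_0/\Lambda},\qquad c_t=\frac{\mu_t(A^0)}{\int_{A^0}e^{\varphi_0/\Lambda}\,\mathrm d\rho}.$$

Since $0\le\varphi_0\le2$ and $\Lambda\geq1$, there is an absolute constant $C$ such that $C^{-1}\le q_t\le C$ everywhere, for large $m$.

*The region $A^0$.* Block $j$ supplies at most its finite entropy $\mathrm{Ent}(\vartheta_j)$, and at most two nats per use. Diminishing returns and (9) thus give, for every fixed $J$,

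$$
\mu_t(\varphi_t)\le\frac{\mathcal J_m(\mu_t)}m\le\frac1m\sum_{j\le J}\mathrm{Ent}(\vartheta_j)+2C\sum_{j>J}\rho(p_j^++p_j^-).
$$

Letting $m\to\infty$ and then $J\to\infty$ shows that $\mu_t(\varphi_t)=o(1)$, and hence that $\rho(\varphi_t)=o(1)$. The denominator of $c_t$ is therefore $\rho(A^0)+o(1/\Lambda)$, and $\Lambda\log c_t=o(1)$. It follows that both $\varphi_t$ and $\Lambda\log q_t$ have mean $o(1)$ under $\mu(\cdot\mid A^0)$.

*The entropy.* By (17), (18) and the preceding estimate,

$$
\lambda\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mu_t\|\rho)=\int\Lambda\log q_t\,\mathrm d(m\dot\mu_t)=w\Big(\frac{v_1+v_2}2+o(1)\Big).
\tag{19}
$$

*The utility.* Let $\varphi_t^\pm$ be the value of $\varphi_t$ on $A^\pm$. In the same way,

$$
\frac{\mathrm d}{\mathrm dt}\mathcal J_m(\mu_t)=w\big(v_1\varphi_t^++v_2\varphi_t^-+o(1)\big).
$$

By (9), $\varphi_t^+=\mathbb E[I_k(N^++1,N^-)-I_k(N^+,N^-)]$, where $N^\pm$ count the labels $(k,\pm)$ in $m-1$ experiments drawn from $\mu_t$. The adjacent gaps have $\mu_t$-mass $O(1/m)$. These counts are thus binomial, with means $n+wx_i(t)+O(1)$ and variances $O(n)=o(w^2)$. Consequently, $((N^+-n)/w,(N^--n)/w)-x(t)$ tends to zero in probability, uniformly in the parameters.

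The derivative $\partial_1g$ is bounded, and it is Lipschitz on each of the three strips separated by $x_1=0$ and $x_1=1$. Fix $a>0$. Lemma 4.1 and $\eta_k\to0$ give $\varphi_t^+=\partial_1g(x(t))+o(1)$ whenever $x_1(t)$ is at distance at least $a$ from $\{0,1\}$. The remaining times contribute at most $4a$ to $\int_0^1|v_1|\,\mathrm dt$. The same argument applies to $\varphi_t^-$ and $\partial_2g$. Integrating, and then letting $a\downarrow0$, gives

$$
\mathcal J_m(\mu_1)-\mathcal J_m(\mu)=w\big(g(x')-g(x)+o(1)\big).
\tag{20}
$$

Equations (19) and (20) prove the claim with $\mu'=\mu_1$. ∎

#### A.3.4 Proof of Theorem 3.3

Let $Q=[-\frac14,\frac14]\times[\frac34,\frac54]$. In this square,

- $\partial_1\Gamma=\frac12$ when $x_1<0$, and $\partial_1\Gamma=\frac12-\frac45\bar x_2\le-\frac1{10}$ when $x_1>0$;
- $\partial_2\Gamma=\frac45(1-\bar x_1)-\frac12\ge\frac1{10}$ when $x_2<1$, and $\partial_2\Gamma=-\frac12$ when $x_2>1$.

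Therefore

$$
\Gamma(0,1)-\Gamma(x)\ge\tfrac1{10}\big(|x_1|+|x_2-1|\big),\qquad x\in Q.
\tag{21}
$$

Let $\mathcal O=z^{-1}(Q)$, let $\mu^\circ$ minimise $\mathcal F$ on $\mathcal O$, and set $\Delta=w/50$.

Apply Lemma A.4 to $\mu^\circ$, with $x'=(0,1)$. Minimality and (21) give $z(\mu^\circ)\to(0,1)$. For large $m$, this point is interior to $Q$, and so $\mathcal O$ is a weak neighbourhood of $\mu^\circ$. We may then apply (16) with $\nu=\widehat{\mu^\circ}$, which shows that $\mu^\circ$ is an equilibrium.

Next, take $x'=(1,0)$. Since $\Gamma(1,0)-\Gamma(0,1)=1/5$, Lemma A.4 gives

$$\mathcal F(\mu^\circ)-\min\mathcal F\ge(1/5-o(1))\,w.$$

This proves the first assertion. By (19) and (20), the improving law has, up to $o(w)$, the same entropy penalty as $\mu^\circ$ and an EIG larger by $w/5$.

Now let $\mu$ minimise $\mathcal F$ on $z^{-1}(\partial Q)$. Lemma A.4 with $x'=(0,1)$, together with (21), gives

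$$\mathcal F(\mu)\ge\mathcal F(\mu^\circ)+(1/40-o(1))\,w>\mathcal F(\mu^\circ)+\Delta.$$

The map $z$ is continuous along any weakly continuous curve of finite free energy. A curve that leaves $\mathcal O$ must therefore meet $z^{-1}(\partial Q)$, which proves the second assertion. The third follows from $w/\Lambda\to\infty$. ∎

### A.4 Proof of Proposition 3.6

Consider the model of Section 4.3, with $\rho=\mathcal N(0,1)$. For every batch size, the EIG is a polynomial in $\delta$ and the variables $u_i=u(\xi_i)$, and it is affine in each $u_i$. The model is therefore admissible.

The number of non-blank experiments has a law that does not depend on the designs, and $I(1,0)=I(0,1)$. If exactly two experiments $i,j$ are non-blank, they use the same channel with probability $(1+u_iu_j)/2$. Hence

$$
G_m=C_\delta+\frac{c_0\delta^2}2\sum_{i<j}u_iu_j+\delta^3P(\delta,u_1,\dots,u_m),
$$

for a constant $C_\delta$ and a polynomial $P$.

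The Hessian of $\sin(\beta\xi)\sin(\beta\zeta)$ has eigenvalues $\beta^2\cos(\beta(\xi+\zeta))$ and $-\beta^2\cos(\beta(\xi-\zeta))$. Each index belongs to $m-1$ pairs. With $b=c_0\delta^2(m-1)/2$, we obtain

$$L_m\le b\beta^2+O(\delta^3).$$

Moreover, $\mathcal J_m(\mu)=j(\mu(u))$ for a polynomial $j$. This polynomial is even by the symmetry of the two channels, and $j''(0)=mb+O(\delta^3)$. In particular, $G_m$ is bounded and non-constant for small $\delta$, so $L_m>0$.

Let $v=\rho(u^2)=(1-e^{-2\beta^2})/2$. Then

$$
\frac{\mathrm d^2}{\mathrm dt^2}\mathcal F\big((1+tu)\rho\big)\Big|_{t=0}=\lambda v-j''(0)v^2 .
$$

Thus $\rho$ is not a minimiser when $\lambda<vj''(0)$. On the other hand, $\rho$ minimises $\mathcal F$ among laws with $\mu(u)=0$. Every global minimiser therefore has $\mu(u)\ne0$, and its reflection under $\xi\mapsto-\xi$ is a second global minimiser.

Finally, $v/\beta^2\to1$ as $\beta\to0$. Choosing first $\beta$ and then $\delta$ sufficiently small gives $vj''(0)>(1-\varepsilon)mL_m$. ∎
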